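# POLYLOGARITHMIC APPROXIMATION FOR THE STOCHASTIC PRIZE-COLLECTING STEINER TREE PROBLEM: A DICHOTOMY FOR MINOR-CLOSED CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-stage finite-scenario stochastic prize-collecting Steiner tree problem, each scenario has its own clients, penalties and edge costs. We ask which networks admit a good approximation when these costs are arbitrary. Let $N$ be the number of vertices plus the number of scenarios, and assume that NP has no randomized quasi-polynomial-time algorithms. We prove that a minor-closed class admits a randomized approximation with ratio polylogarithmic in $N$ if and only if it excludes an apex-forest. Under the same assumption, the best ratio is $2^{(\log N)^{1/2\pm o(1)}}$ on apex-forests, and $(\log N)^{\Theta(w)}$ on graphs of fixed pathwidth $w\ge3$. The algorithm rounds the cut relaxation with random edge multipliers that do not depend on the costs.

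*2020 Mathematics Subject Classification.* Primary: 90C27, 68W25; Secondary: 05C83.

*Key words and phrases.* Prize-collecting Steiner tree, stochastic optimization, graph minor, randomized rounding, hardness of approximation.

## 1. Introduction

The prize-collecting Steiner tree problem asks for a rooted tree that minimizes its edge cost plus the penalties of the clients it misses. The primal-dual method approximates it within a factor of 2 [9]. In a two-stage stochastic version, some edges are bought before the scenario is known and the others afterwards.

The difficulty of such problems depends on how the costs may change. If all costs rise by a common factor, stochastic Steiner tree has a constant ratio [12]. Gupta, Hajiaghayi and Kumar [11] obtained a polylogarithmic ratio when all scenarios share one second-stage cost function. They also showed that scenario-dependent costs make the problem as hard as Label Cover. For such costs, Ravi and Sinha [17] had related the single-client case to group Steiner tree, and Dhamdhere, Ravi and Singh [4] gave a logarithmic ratio when every vertex must be connected. Logarithmic hardness holds already for two-stage shortest paths in series-parallel graphs [10].

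Sun, Sheng, Sun, Du and Zhang [20] formulated the stochastic prize-collecting Steiner tree problem (SPCSTP) with scenario-dependent costs, and stated a ratio of 3. By the hardness results above, or by Theorem 4.2, that ratio cannot hold for unrestricted costs unless P = NP. One response is to restrict the costs. We keep their model and ask instead:

*On which networks does the SPCSTP have a polylogarithmic ratio, whatever the costs are?*

Bounded treewidth is a natural guess. It gives exact algorithms when the number of scenarios is also bounded [15], and a polylogarithmic ratio for the min-max shortest path problem [16]. The guess is wrong, because the problem is hard on some graphs of treewidth two.

An *apex-forest* is a graph that becomes a forest when at most one vertex is deleted. Let $N$ be the number of vertices plus the number of explicitly listed scenarios. We prove the following results.

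1. On every minor-closed class that excludes an apex-forest, there is a randomized algorithm with ratio polylogarithmic in $N$ (Theorem 3.1).
2. On apex-forests, there is a randomized algorithm with ratio $2^{O(\sqrt{\log N\log\log N})}$ (Theorem 3.8). The exponent $1/2$ of $\log N$ cannot be lowered unless NP has randomized quasi-polynomial-time algorithms (Theorem 4.1).
3. For every fixed $\ell$, some ratio $\Omega(\log^\ell N)$ is NP-hard on graphs of pathwidth at most $2\ell+1$ (Theorem 4.2).

| Graphs | Ratio | Hardness |
|---|---|---|
| General | | $2^{\log^{1-\varepsilon}N}$ [11] |
| Apex-forests | $2^{O(\sqrt{\log N\log\log N})}$ | $2^{\log^{1/2-\varepsilon}N}$ |
| A fixed apex-forest excluded | $\log^{O(1)}N$ | |
| Fixed pathwidth $w\ge3$ | $O(\log^{40w+20}N)$ | $\Omega(\log^{\lfloor (w-1)/2\rfloor}N)$ |

TABLE 1. Bounds for scenario-dependent costs, under the complexity assumptions above. Entries without a citation are proved here.

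To our knowledge, the upper and lower bounds are new even for one client and no penalties. The classes in the first result are exactly the minor-closed classes of bounded layered pathwidth [6], although we do not use this description.

Several ingredients are borrowed. The threshold rule for penalties is from [2]. Sharing a random threshold among many demands is familiar from [14], and sampling in rounds while components merge is used in [4]. Gap amplification by nesting series-parallel instances appears in [13] for min-max problems. The main new steps are a recursive rounding whose depth is bounded by the excluded minor, and a reduction that multiplies a gap along a single tree.

Section 2 describes the problem and the algorithm. Section 3 analyzes the algorithm, and Section 4 proves the lower bounds and the dichotomy.

## 2. Stochastic prize-collecting Steiner tree problem

### 2.1. Introduction of the problem

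We are given a simple graph $G=(V,E)$ with $n$ vertices, a root $r$, and $m$ scenarios. Put $N=n+m$. Table 2 lists the remaining data. All numbers are nonnegative rationals.

| Symbol | Meaning |
|---|---|
| $p_k$ | probability of scenario $k$, with the convention $p_0=1$ |
| $c_e^0$, $c_e^k$ | cost of $e$ in the first stage and in scenario $k$ |
| $D_k\subseteq V\setminus\{r\}$ | clients of scenario $k$ |
| $h_k(v)$ | penalty of client $v$ in scenario $k$ |

TABLE 2. Notation.

A solution consists of edge sets $\widehat E_0,\dots,\widehat E_m$. Let $\widehat T_k$ be the set of clients in $D_k$ that $\widehat E_0\cup\widehat E_k$ does not connect to $r$. The cost of the solution is
$$\sum_{k=0}^m p_k\,c^k(\widehat E_k)+\sum_{k=1}^m p_k\,h_k(\widehat T_k),$$
and $OPT$ is the minimum cost. We use the cut relaxation with one penalty variable per client:
$$
\begin{aligned}
\min\quad&\sum_{k=0}^m\sum_{e\in E}p_kc_e^kx_e^k+\sum_{k=1}^m\sum_{v\in D_k}p_kh_k(v)z_v^k\\
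(LP)\qquad\text{s.t.}\quad&\sum_{e\in\delta(S)}(x_e^0+x_e^k)+z_v^k\ge1,\qquad k\ge1,\ S\subseteq V\setminus\{r\},\ v\in S\cap D_k,\\
&x,z\ge0.
\end{aligned}
$$
Its value $LP$ is at most $OPT$. It can be solved in polynomial time by minimum-cut separation.

Let $A_d$ be the complete binary tree of height $d$, together with one more vertex adjacent to all its leaves. This graph is a planar apex-forest.

Conversely, every apex-forest is a minor of some $A_d$. It suffices to show that a rooted tree on $p$ vertices is a minor of any complete binary tree of height at least $p-1$, with a leaf in every branch set and the top vertex in the root's branch set. This is clear for $p=1$. Otherwise, delete an edge at the root, embed the two parts inductively in the two halves, and add the top vertex to the root's branch set.

Hence a minor-closed class either contains all apex-forests or excludes some $A_d$.

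### 2.2. The rounding algorithm

Fix $d\ge1$ and suppose that $G$ has no $A_d$ minor. Hidden constants may depend on $d$. The algorithm multiplies the fractional value of each edge by a random number, common to all scenarios, and buys the edge if the product is large. Two ingredients define these numbers.

**Clusters.** For $K\subseteq E$, let $\partial K$ be the set of vertices incident both with $K$ and with $E\setminus K$. We use a rooted binary tree of edge sets, called *clusters*, with the following properties.

- The root is $E$, the leaves are singletons, and each non-leaf cluster is the disjoint union of its two children.
- Each edge belongs to at most $\Delta=O(\log n)$ clusters.
- Every cluster satisfies $|\partial K|\le b-2$, where $b=O(1)$.

Such a tree can be computed in polynomial time. Since $A_d$ is planar, $G$ has bounded treewidth [19]. By [3], we can therefore find a rooted binary tree decomposition of bounded width and depth $O(\log n)$. Assign each edge to one bag containing its ends. At a node $y$, take the edges assigned within its subtree. Split off the $O(1)$ edges assigned to $y$ one at a time, and then divide the rest between the children of $y$. Each set formed at $y$ has its boundary in the bag of $y$. Finally, discard empty and repeated sets.

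**Random scales.** Given $\sigma,\eta\in(0,1]$, put
$$\Lambda=\left\lceil\frac{1+2\ln(1/\eta)}{\sigma}\right\rceil,\qquad i_0=\lceil2\log_2 n\rceil .$$
Let $I\in\{0,\dots,i_0\}$ satisfy $\Pr[I\ge i]=2^{-i}$ for $0\le i\le i_0$, and put $Z=\Lambda2^I$. Then $\mathbb EZ=\Lambda(1+i_0/2)$. In Algorithm 1 we take
$$\sigma=\frac1{\Delta b^3},\qquad\eta=\frac{(3n)^{-4d}}{4N^2},\qquad\rho=(b\Delta^2\,\mathbb EZ)^{4d}.$$
Thus $\mathbb EZ=O(\log^3N)$ and $\rho=O(\log^{20d}N)$.

**Algorithm 1: Rounding with random multipliers**

**Step 0. (Initialization.)** Compute an optimal solution $(x,z)$ of $(LP)$ and the tree of clusters.

**Step 1. (Sampling the multipliers.)** Sample $W=W_{4d-1}$, where the random functions $W_j:E\to[1,\infty)$ are defined as follows. Let $W_{-1}\equiv1$. To sample $W_j$ for $j\ge0$:

- **Step 1.1.** For every cluster $K$, every $i\in\{1,\dots,b\}$ and every cluster $L\subseteq K$, draw a copy $Z^{K,i,L}$ of $Z$ and a copy $W^{K,i,L}$ of $W_{j-1}$. All draws are independent. Those with the same $K$ and $i$ form the $i$-th *batch* of $K$.
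- **Step 1.2.** Set $W_j(e)=\max\{Z^{K,i,L}\,W^{K,i,L}(e):e\in L\subseteq K,\ 1\le i\le b\}$.

**Step 2. (Constructing an integral solution.)** For $k=0,\dots,m$, set
$$\widehat E_k=\{e:4x_e^kW(e)\ge1\}.$$
Return this solution if it costs at most $16\rho\cdot LP$. Otherwise go back to Step 1.

## 3. The analysis of the algorithm

**Theorem 3.1.** *Fix $d\ge1$. On graphs with no $A_d$ minor, Algorithm 1 runs in expected polynomial time and returns a solution of cost $O(\log^{20d}N)\cdot LP$.*

The proof rests on two inequalities. The first is
$$\mathbb E\,W(e)\le\rho\qquad\text{for all }e\in E.\tag{1}$$
The second says that, for all vertices $s\ne t$ and all fixed capacities $x\in\mathbb R_{\ge0}^E$ that support an $s$–$t$ flow of value 1,
$$\Pr\big[\{e:x_eW(e)\ge1\}\text{ contains no }s\text{–}t\text{ path}\big]\le\frac1{4N^2}.\tag{2}$$
Inequality (1) will follow directly from the construction. To prove (2), we give each network a rank, which the excluded minor bounds. We then show that a flow always offers a way to join some two vertices through networks of lower rank. Joining and contracting such pairs eventually connects $s$ to $t$.

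**Lemma 3.2.** *On any graph, if $W$ satisfies (1) and (2), then Step 2 returns a solution with probability at least $1/2$.*

*Proof.* By Markov's inequality, $\Pr[e\in\widehat E_k]\le4\rho x_e^k$. Hence, with probability at least $3/4$, the edge cost is at most $16\rho$ times the edge cost of $(x,z)$.

If $z_v^k<1/2$, then $2(x^0+x^k)$ supports a unit $v$–$r$ flow. Moreover, every edge with $2(x_e^0+x_e^k)W(e)\ge1$ lies in $\widehat E_0\cup\widehat E_k$. There are at most $N^2$ pairs $(v,k)$, so by (2) all these clients are connected with probability at least $3/4$. In that event the penalties are at most twice those of $(x,z)$. □

**Lemma 3.3.** *Let $\phi_1,\dots,\phi_p\ge0$ have sum at least $\sigma$, where $p\le n^2$. Let $Z_1,\dots,Z_p$ be independent copies of $Z$. With probability at least $1-\eta$, some $i$ has $Z_i\phi_i\ge1$.*

*Proof.* We may assume that $\Lambda\phi_i<1$ for all $i$. If $\Lambda\phi_i\ge2^{-i_0}$, then $\Pr[Z_i\phi_i\ge1]\ge\Lambda\phi_i/2$. The other indices contribute at most 1 to $\sum_i\Lambda\phi_i$. So the failure probability is at most $e^{-(\Lambda\sigma-1)/2}\le\eta$. □

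A *network* is a multigraph with an ordered pair of distinct *poles*. Its other vertices are *inner*. Write $F\preceq H$, and say that $H$ *contains* $F$, if $F$ arises from $H$ by deletions and contractions that keep the poles distinct and in order. Loops are always discarded. We write $\circ$ for series composition, $\parallel$ for parallel composition, and $\mathbf e$ for the network with a single edge.

The networks $\mathbf e\circ F$ and $F\circ\mathbf e$ are the *stemmed versions* of $F$, and the added edge is the *stem*. Let $\mathcal F_0=\{\mathbf e\}$. Let $\mathcal F_{j+1}$ consist of all networks $F'\parallel F''$ in which $F'$ and $F''$ are stemmed versions of members of $\mathcal F_j$. Every member of $\mathcal F_{j+1}$ contains a member of $\mathcal F_j$. If the poles of $H$ are connected, the *rank* of $H$ is the largest $j$ such that $H$ contains a member of $\mathcal F_j$.

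**Lemma 3.4.** *A network whose underlying graph has no $A_d$ minor has rank at most $4d-1$.*

*Proof.* Take the top of the tree and the extra vertex as the poles of $A_i$. Then $A_0=\mathbf e$ and $A_{i+1}=(\mathbf e\circ A_i)\parallel(\mathbf e\circ A_i)$. Let $\bar A_i$ be $A_i$ with its poles exchanged. We show by induction that every $F\in\mathcal F_{2(i+j)}$ contains $A_i$ or $\bar A_j$. The case $i=j=d$ gives the lemma.

The claim is clear if $i=0$ or $j=0$. Otherwise, contract the two outermost stems of $F$. This leaves four stemmed members of $\mathcal F_{2(i+j-1)}$ in parallel. Two of them have their stems at the same pole. By symmetry, let these be $\mathbf e\circ F_1$ and $\mathbf e\circ F_2$. If $F_1$ or $F_2$ contains $\bar A_j$, then so does $F$. Otherwise both contain $A_{i-1}$ by induction, and $F$ contains $A_i$. □

A *network in $G$* is a minor $H$ of $G$ with two poles. Its vertices are disjoint connected vertex sets of $G$, and its edges keep their names. For given capacities $x$, let $\lambda(H)$ be the maximum flow value between its poles. Every flow below is chosen acyclic and is decomposed into paths.

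The *ports* of a cluster $K$ in $H$ are the two poles and the vertices of $H$ that meet $\partial K$. There are at most $b$ ports. Since the vertices of $H$ are connected sets, any vertex incident with an edge in $K$ and an edge outside $K$ is a port of $K$.

**Lemma 3.5.** *Let $H$ be a network in $G$ with poles $s,t$ and $\lambda(H)\ge1$. Then one of the following holds.*

*(i) Some edge $e$ on an $s$–$t$ path has $x_e\ge1/\Delta$.*

*(ii) There are clusters $K_1,K_2$ and networks $Q_1,Q_2$, both subgraphs of $H$, with $Q_1\parallel Q_2\preceq H$. The edges of $Q_i$ lie in $K_i$, its poles are ports of $K_i$ in $H$, and $\lambda(Q_i)\ge1/(\Delta b^2)$.*

*Proof.* We descend the tree of clusters. At a cluster $K$ of depth $l$, we keep a spanning subgraph $H'$ of $H$ such that
$$\lambda(H')\ge1-l/\Delta\quad\text{and}\quad H'-K\text{ has no }s\text{–}t\text{ path}.$$
We start with $K=E$, $l=0$ and $H'=H$. Suppose that a child $K'$ of $K$ has $\lambda(H'-K')<1/\Delta$. Then we delete from $H'$ the edges of a minimum cut of $H'-K'$, and move to $K'$. This preserves both conditions. If we reach a leaf $\{e\}$, then (i) holds, because $l\le\Delta-1$.

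Otherwise we stop at a cluster $K$ whose children satisfy
$$\lambda(H'-K_1)\ge1/\Delta,\qquad\lambda(H'-K_2)\ge1/\Delta.$$
Let $R$ be the component of $s$ in $H'-K$. It does not contain $t$.

Take a flow of value $1/\Delta$ in $H'-K_2$. On each of its paths, let $u$ be the last vertex in $R$. The next edge lies in $K$, and hence in $K_1$. The vertex $u$ is a port of $K_1$, since it is either $s$ or incident with an edge of $R$. Let $v$ be the next port of $K_1$ on the path. The segment from $u$ to $v$ lies in $K_1$, and its inner vertices are incident in $H$ only with edges of $K_1$.

Some pair $(u_1,v_1)$ occurs as $(u,v)$ on paths of total value at least $1/(\Delta b^2)$. Let $Q_1$ be the union of their segments, with poles $u_1,v_1$. Let $P_1$ be the part of one of these paths from $v_1$ to $t$. Both $P_1$ and $Q_1-u_1$ avoid $R$. Since the flow is acyclic, $P_1$ meets $Q_1$ only in $v_1$. Define $Q_2$ and $P_2$ in the same way from a flow in $H'-K_1$.

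Every vertex of $Q_2\cup P_2$ is incident with an edge outside $K_1$, so it is not an inner vertex of $Q_1$. The same holds with the indices exchanged. Also, $Q_1$ shares no edge with $Q_2\cup P_2$, and $Q_2$ shares none with $Q_1\cup P_1$. Contracting $R$ to $s$ and $P_1\cup P_2$ to $t$ therefore shows that $Q_1\parallel Q_2\preceq H$. □

**Lemma 3.6.** *Let $H$ be a network in $G$ of rank at most $j$, with $\lambda(H)\ge1$. There are a cluster $K$, distinct ports $u,v$ of $K$, and numbers $\phi_L\ge0$ indexed by the clusters $L\subseteq K$, such that $\sum_L\phi_L\ge\sigma$. Whenever $\phi_L>0$, one of the following holds.*

*(a) $L=\{e\}$, where $e$ joins $u$ and $v$, and $x_e\ge\phi_L$.*

*(b) There are a vertex $y$ and subgraphs $H'_L,H''_L$ of $H$ with all edges in $L$. With poles $(u,y)$ and $(y,v)$ respectively, both have rank at most $j-1$ and maximum flow value at least $\phi_L$.*

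*Proof.* Apply Lemma 3.5. In case (i), take $K=\{e\}$ and $\phi_K=1/\Delta$. The ends of $e$ are ports of $K$, because $e$ lies on a path between the poles.

In case (ii), fix $i\in\{1,2\}$ and take a flow of value $1/(\Delta b^2)$ in $Q_i$. Assign each flow path to the smallest cluster $L\subseteq K_i$ that contains all its edges. For a singleton $L$, let $\phi_L$ be the value assigned to it. Then (a) holds whenever $\phi_L>0$.

Suppose that $L$ is not a singleton. Each path assigned to $L$ has two consecutive edges in different children of $L$. Their common vertex is a port of the first child. Hence some vertex $y$ is an inner vertex of paths that carry at least a $1/b$ fraction of the value assigned to $L$. Let $\phi_L$ be the value of these paths. Let $H'_L$ and $H''_L$ be the unions of their parts before and after $y$. By acyclicity these subgraphs share only $y$, so $H'_L\circ H''_L\preceq Q_i$. Clusters with no assigned path get $\phi_L=0$. Altogether, $\sum_L\phi_L\ge\sigma$.

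It remains to check the ranks. If some $H'_L$ or $H''_L$ has rank at least $j$, reduce the other one to a single edge. This shows that $Q_i$ contains a stemmed member of $\mathcal F_j$. If that happened for both values of $i$, then $H$ would have rank at least $j+1$. So for some $i$ all these ranks are at most $j-1$. Take $K=K_i$, and let $u,v$ be the poles of $Q_i$. □

**Lemma 3.7.** *Let $j\ge0$. Fix capacities $x$ and a network $H$ in $G$ with rank at most $j$ and $\lambda(H)\ge1$. With probability at least $1-(3n)^{j+1}\eta$, the edges of $H$ with $x_eW_j(e)\ge1$ connect its poles.*

*Proof.* Call these edges *selected*. We use induction on $j$, and reveal the batches of $W_j$ one at a time.

In each round, apply Lemma 3.6 to the current network, making all choices by a fixed rule. Reveal the first unused batch $(K,i)$ of the resulting cluster $K$. The round *succeeds* if, for some $L$, the current network has a $u$–$v$ path in $L$ whose edges all satisfy
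$$x_e\,Z^{K,i,L}\,W^{K,i,L}(e)\ge1.$$
These edges are selected. We contract the path and continue, until the poles are identified or a round fails. As long as the poles stay distinct, contraction does not lower $\lambda$ or raise the rank, so Lemma 3.6 still applies.

Contraction never increases the number of ports of a cluster, and a successful round at $K$ merges two ports of $K$. So the $b$ batches of $K$ never run out. Each successful round also removes a vertex, so there are at most $n$ rounds.

Now condition on the earlier rounds. They determine the objects of Lemma 3.6, and the new batch is independent of them. There are fewer than $n^2$ clusters. By Lemma 3.3, with probability at least $1-\eta$ some $L$ has $Z^{K,i,L}\phi_L\ge1$. Choose such an $L$ by looking only at the variables $Z^{K,i,L}$.

In case (a) the round succeeds. This is the only possible case when $j=0$. In case (b), apply the induction hypothesis to $H'_L$ and $H''_L$, with capacities $x/\phi_L$ and multipliers $W^{K,i,L}$. Except with probability $2(3n)^j\eta$, the edges with $x_eW^{K,i,L}(e)\ge\phi_L$ connect $u$ to $y$ and $y$ to $v$. The round then succeeds.

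The total failure probability is at most $n\big(\eta+2(3n)^j\eta\big)\le(3n)^{j+1}\eta$. □

**Proof of Theorem 3.1.** The maximum in Step 1.2 has at most $b\Delta^2$ terms, each a product of independent variables. Hence
$$\mathbb EW_j(e)\le b\Delta^2\,\mathbb EZ\cdot\mathbb EW_{j-1}(e),$$
which gives (1). Lemmas 3.4 and 3.7, with $H=G$ and $j=4d-1$, give (2). The recursion in Step 1 has constant depth and polynomial branching, so it takes polynomial time. By Lemma 3.2, it is run at most twice in expectation. □

Apex-forests have unbounded rank, but they admit a different choice of multipliers.

**Theorem 3.8.** *On apex-forests, a solution of cost $2^{O(\sqrt{\log N\log\log N})}\cdot LP$ can be found in expected polynomial time.*

*Proof.* Let $G-a$ be a forest. For a subtree $T$ of it, let $T^+$ be $T$ together with $a$ and the edges from $T$ to $a$. Put $q=2^{\lceil\sqrt{\log N\log\log N}\rceil}$. Define $Z$ with $\sigma=1/2$ and $\eta=1/(8N^3)$, so that $\mathbb EZ=O(\log^2N)$.

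We define multipliers $W_T$ on $T^+$. If $T$ is a single vertex, let $W_T\equiv1$. Otherwise choose a set $S$ of at most $q$ vertices such that each component of $T-S$ has at most $|V(T)|/q$ vertices. To find $S$, repeatedly cut off a lowest subtree with more than this many vertices, and put its top vertex in $S$.

The components of $T-S$ and the single vertices of $S$ are the *pieces* $T_i$. Draw all $Z_i$ and $W_{T_i}$ independently, and set
$$W_T(e)=\begin{cases}\max\{2q+2,\ Z_iW_{T_i}(e)\}&\text{if }e\text{ lies in }T_i^+,\\ \max\{2q+2,\ Z_i,\ Z_{i'}\}&\text{if }e\text{ joins }T_i\text{ and }T_{i'}.\end{cases}$$
The recursion has depth $l\le\lceil\log n/\log q\rceil$. By induction,
$$\mathbb EW_T(e)\le(2q+2)(2\,\mathbb EZ)^l=2^{O(\sqrt{\log N\log\log N})}.$$

Suppose that $x$ supports a unit flow from $v\in V(T)$ to $a$ in $T^+$. We claim that the edges with $x_eW_T(e)\ge1$ connect $v$ to $a$, except with probability $l\eta$. This is clear for a single vertex.

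Otherwise, let $\phi_i$ be the flow that enters $a$ from $T_i$, and let $v_i$ be the vertex of $T_i$ nearest to $v$ in $T$. The *anchor* of $T_i$ is the last vertex of $S\cup\{v\}$ on the tree path from $v$ to $v_i$. It is equal or adjacent to $v_i$. Call an anchor *heavy* if the values $\phi_i$ of its pieces sum to at least $1/(2q+2)$. The tree path from $v$ to a heavy anchor carries at least that much flow, so all its edges are selected.

There are at most $q+1$ anchors, so the pieces with heavy anchors carry at least $1/2$ in total. By Lemma 3.3, one of them has $Z_i\phi_i\ge1$, except with probability $\eta$. The edge from its anchor to $v_i$, if there is one, is then selected. Induction in $T_i^+$ with capacities $x/\phi_i$ proves the claim.

Finally, use $W=2W_T$ on $T^+$ for each component $T$ of $G-a$. If $a\in\{s,t\}$, the claim gives (2). Otherwise at most one $s$–$t$ path avoids $a$. Either that path carries flow at least $1/2$ and is selected, or both $s$ and $t$ can send flow $1/2$ to $a$. The failure probability is then at most $2l\eta\le1/(4N^2)$. Thus (2) holds, and Lemma 3.2 applies with the new value of $\rho$. □

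## 4. The hardness of the problem

**Theorem 4.1.** *Fix $\varepsilon\in(0,1/2)$. Unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$, no randomized polynomial-time algorithm approximates the SPCSTP on apex-forests within $2^{(\log N)^{1/2-\varepsilon}}$.*

**Theorem 4.2.** *For every fixed $\ell\ge1$ there is $c_\ell>0$ such that it is NP-hard to approximate the SPCSTP within $c_\ell\log^\ell N$ on series-parallel graphs of pathwidth at most $2\ell+1$.*

Both proofs use the following special case. A *gate instance* is a network with poles $s,t$ and a list of $m$ equally likely scenarios. Each edge either has a price or is a *gate*. Each scenario *opens* a set of edges. A set $X$ of priced edges *covers* a scenario if $X$ and the open edges together connect $s$ to $t$. Let $\mathrm{opt}$ be the least price of a set that covers all scenarios.

Given a threshold $B$, we turn a gate instance into an SPCSTP instance with root $t$ and single client $s$:

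- In the first stage, a priced edge costs its price, and a gate costs $B$.
- In each scenario, the open edges cost 0. Every other edge costs $mB$, and the penalty is $mB$.

A solution of cost less than $B$ pays only for priced edges in the first stage. Hence $\min\{\mathrm{opt},B\}\le OPT\le\mathrm{opt}$, and it suffices to prove gaps for $\mathrm{opt}$.

For Theorem 4.1 we use Label Cover in the following standard form [1, 7, 18]. Given a 3SAT formula of size $\nu$ and an integer $\ell\ge1$, one can construct in time $\nu^{O(\ell)}$ a biregular bipartite graph $(U,Y,\mathcal E)$, alphabets $\mathbb Z_q$ for $U$ and $\Gamma$ for $Y$, and maps $\pi_{uy}:\mathbb Z_q\to\Gamma$ for $uy\in\mathcal E$. A labeling $\psi$ satisfies $uy$ if $\pi_{uy}(\psi(u))=\psi(y)$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $4^{-\ell}$ fraction of them.

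We build gate instances $I_0,\dots,I_\ell$. In each of them, deleting $t$ leaves a tree rooted at $s$. The instance $I_0$ is an edge $st$ of price 1, with one scenario that opens nothing.

The graph of $I_{i+1}$ has a new root $s$. For each $g\in\mathbb Z_q$, it has a separate path $P_g$ starting at $s$. This path consists of

- an edge $f_g$ of price $1/q$, and
- an edge $f_{g,y,\beta}$ of price $1/(q|Y|)$ for each $(y,\beta)\in Y\times\Gamma$.

For each $(u,a)\in U\times\mathbb Z_q$, a gate $(g,u,a)$ joins the far end of $P_g$ to the root of its own copy of $I_i$. The prices in that copy are divided by $q|U|$. All copies share the vertex $t$.

A scenario of $I_{i+1}$ consists of a type in $\{0,1\}$, an edge $uy\in\mathcal E$, an element $\tau\in\mathbb Z_q$ and a scenario $\omega$ of $I_i$. Each combination occurs once. The scenario opens the edges of $\omega$ in every copy of $I_i$, and also the following edges.

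- **Type 0.** It opens all edges of $P_\tau$ except $f_\tau$, and the gates $(\tau,u,a)$ for all $a$.
- **Type 1.** For every $g$, with $a=\tau+g$, it opens the gate $(g,u,a)$ and all edges of $P_g$ except $f_g$ and $f_{g,y,\pi_{uy}(a)}$.

The idea is that a good labeling lets the same purchases in a copy serve both types. Without one, a constant fraction of their value is lost at every level.

**Lemma 4.3.** *If the formula is satisfiable, then $\mathrm{opt}(I_i)\le2i+1$.*

*Proof.* Let $\psi$ satisfy all edges. For every $g$, buy $f_g$, the edges $f_{g,y,\psi(y)}$ for all $y$, and an optimal solution in each copy $(g,u,\psi(u))$. The total price is $2+\mathrm{opt}(I_i)$. A scenario of type 0 is covered through $P_\tau$. A scenario of type 1 is covered through $P_g$ with $g=\psi(u)-\tau$. So $\mathrm{opt}(I_{i+1})\le2+\mathrm{opt}(I_i)$. □

**Lemma 4.4.** *If the formula is unsatisfiable and $i\le\ell$, then every set $X$ of priced edges covers at most a $(3/4)^i\,\mathrm{price}(X)$ fraction of the scenarios of $I_i$.*

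*Proof.* This holds for $i=0$. Assume it for some $i<\ell$, and consider $I_{i+1}$. Every $s$–$t$ path passes through one path $P_g$, one gate at its end, and the copy behind that gate.

Fix $g$. Let $C_g$ be the fraction of scenarios covered through $P_g$. Let $\alpha_g$ be the price of $X$ on $P_g$, and $\alpha'_g$ its price in the copies attached to $P_g$. We show that
$$C_g\le(3/4)^{i+1}\alpha'_g+2^{-\ell}\alpha_g.\tag{3}$$
Since $2^{-\ell}\le(3/4)^{i+1}$, summing (3) over $g$ completes the induction.

No scenario opens $f_g$, so we may assume that $f_g\in X$. Let $\mu_{u,a}$ be the fraction of scenarios of $I_i$ that $X$ covers in the copy $(g,u,a)$. Put
$$M_u=\sum_a\mu_{u,a},\qquad L_y=\{\beta:f_{g,y,\beta}\in X\},\qquad S_{uy}=\sum_{a:\,\pi_{uy}(a)\in L_y}\mu_{u,a}\le M_u.$$
Expectations below are over a uniform edge $uy\in\mathcal E$. By biregularity, $u$ and $y$ are each uniform. The induction hypothesis and the choice of prices give
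$$\tfrac1q\,\mathbb EM_u\le(3/4)^i\alpha'_g,\qquad\tfrac1q\,(1+\mathbb E|L_y|)=\alpha_g.\tag{4}$$

A scenario of type 0 can be covered through $P_g$ only if $\tau=g$ and $\omega$ is covered in some copy $(g,u,a)$. A scenario of type 1 can be covered through $P_g$ only if, for $a=\tau+g$, we have $\pi_{uy}(a)\in L_y$ and $\omega$ is covered in the copy $(g,u,a)$. Therefore
$$C_g\le\frac1{2q}\,\mathbb E\big[\min\{1,M_u\}+S_{uy}\big]\le\frac1{2q}\,\mathbb E\Big[\tfrac32M_u+S_{uy}\mathbf 1_{M_u<2}\Big].\tag{5}$$
The second inequality uses $1+S_{uy}\le\frac32M_u$ when $M_u\ge2$.

We now bound $\mathbb E[S_{uy}\mathbf 1_{M_u<2}]$. By Markov's inequality, the edges with $|L_y|>2^\ell$ contribute at most $2\cdot2^{-\ell}\,\mathbb E|L_y|$.

For the other edges, consider a random labeling. Each $u$ with $M_u<2$ takes each label $a$ with probability at least $\mu_{u,a}/2$. Independently, each $y$ with $L_y\ne\emptyset$ takes a uniform label from $L_y$. The remaining labels are arbitrary. An edge with $M_u<2$ and $|L_y|\le2^\ell$ is satisfied with probability at least $S_{uy}/2^{\ell+1}$. So these edges contribute at most $2^{\ell+1}4^{-\ell}$. Altogether,
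$$\mathbb E[S_{uy}\mathbf 1_{M_u<2}]\le2\cdot2^{-\ell}\,(1+\mathbb E|L_y|).$$
Substituting this bound and (4) into (5) gives (3). □

**Proof of Theorem 4.1.** The graph of $I_\ell$ is an apex-forest. By Lemmas 4.3 and 4.4, $\mathrm{opt}(I_\ell)\le2\ell+1$ for a satisfiable formula, and $\mathrm{opt}(I_\ell)\ge(4/3)^\ell$ otherwise. Each level multiplies the numbers of vertices and scenarios by $\nu^{O(\ell)}$, so $N=\nu^{O(\ell^2)}$.

Take $\ell=\lceil\log\nu\rceil^{\lceil1/\varepsilon\rceil}$. The reduction then takes quasi-polynomial time, and $\log N=O(\ell^{2+\varepsilon})$. Since $(2+\varepsilon)(1/2-\varepsilon)<1$, the ratio in the theorem is $2^{o(\ell)}$. For large $\nu$, an algorithm with this ratio distinguishes the two cases. □

For Theorem 4.2, we first turn one uncovered scenario into almost all of them.

**Lemma 4.5.** *Given a gate instance $J$ and an integer $\nu\ge1$, one can construct a gate instance $\widehat J$ in time polynomial in $\nu$ and the size of $J$, with the following properties. Its network is a series composition of copies of that of $J$, and $\mathrm{opt}(\widehat J)\le\mathrm{opt}(J)$. Every set of price less than $\mathrm{opt}(J)/2$ covers at most a $1/(2\nu)$ fraction of its scenarios.*

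*Proof.* Number the scenarios of $J$ as $0,\dots,m-1$, and choose a prime $p$ with $8m\nu\le p\le16m\nu$. Put $p$ copies of $J$ in series, with prices divided by $p$. The new scenarios are the pairs $(\alpha,\beta)\in\mathbb Z_p^2$. Such a pair places copy $y\in\mathbb Z_p$ in scenario $((\alpha y+\beta)\bmod p)\bmod m$. Buying an optimal solution in every copy shows that $\mathrm{opt}(\widehat J)\le\mathrm{opt}(J)$.

The scenarios of the copies are pairwise independent, and each takes each value with probability at least $1/(2m)$. A set of price less than $\mathrm{opt}(J)/2$ misses some scenario in more than half of the copies. So the number of disconnected copies has mean $\mu\ge p/(4m)\ge2\nu$ and variance at most $\mu$. By Chebyshev's inequality, it is zero with probability at most $1/\mu$. □

**Proof of Theorem 4.2.** There is a constant $c>0$ for which the following problem is NP-hard [5]. We are given an integer $\kappa$ and a set system with at most $\nu$ sets and at most $\nu$ elements. We must decide whether $\kappa$ sets cover all elements, or every cover needs at least $\gamma\kappa$ sets, where $\gamma=c\ln\nu$.

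Let $J_0=I_0$. The instance $J_{i+1}$ has one parallel branch for each set. A branch is a gate followed by a copy of $\widehat J_i$, with prices divided by $\kappa$. A scenario is a pair consisting of an element and a scenario $\omega$ of $\widehat J_i$. It opens the gates of the sets that contain the element, and the edges of $\omega$ in every copy.

If $\kappa$ sets cover all elements, buying solutions in their branches gives $\mathrm{opt}(J_{i+1})\le\mathrm{opt}(J_i)$. Hence $\mathrm{opt}(J_\ell)\le1$.

In the other case, let $X$ have price less than $\gamma\,\mathrm{opt}(J_i)/2$ in $J_{i+1}$. Fewer than $\gamma\kappa$ branches receive price at least $\mathrm{opt}(J_i)/(2\kappa)$. So some element lies in none of the corresponding sets. By Lemma 4.5, the at most $\nu$ branches open to this element together cover at most half of the choices of $\omega$. Thus $X$ misses a scenario. It follows that $\mathrm{opt}(J_\ell)\ge(\gamma/2)^\ell$. For fixed $\ell$ the construction is polynomial in $\nu$, so the gap is $\Omega(\log^\ell N)$.

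The graph is series-parallel. By induction, $J_i$ has a path decomposition of width at most $2i+1$ with both poles in every bag. Indeed, concatenate the decompositions of the copies of $J_{i-1}$ in order, branch by branch, and add the two poles to all bags. □

**Corollary 4.6.** *Assume that $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$. The SPCSTP on a minor-closed class has a randomized polynomial-time approximation with ratio $\log^{O(1)}N$ if and only if the class excludes an apex-forest. On graphs of pathwidth at most $w$, for fixed $w\ge3$, the infimum of the achievable exponents of $\log N$ lies between $\lfloor(w-1)/2\rfloor$ and $40w+20$.*

*Proof.* By Section 2.1, the class either excludes some $A_d$ or contains all apex-forests. Theorem 3.1 applies in the first case, and Theorem 4.1 in the second.

The complete binary tree of height $2w+1$ is well known to have pathwidth $w+1$. So graphs of pathwidth at most $w$ have no $A_{2w+1}$ minor. Theorems 3.1 and 4.2 now give the two exponents. □

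## 5. Conclusion

With arbitrary scenario-dependent costs, and under the assumption of Corollary 4.6, apex-forests are the only minor-closed obstruction to a polylogarithmic ratio for the SPCSTP. This contrasts with group Steiner tree, which has a polylogarithmic ratio on all graphs [8]. Our lower bounds use a single client and remain valid without penalties. Our upper bounds also bound the integrality gap of the cut relaxation.

We have not determined the exact exponent for pathwidth $w$, and we do not know whether the rounding can be derandomized.

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy, Proof verification and the hardness of approximation problems, *Journal of the ACM*, **45** (1998), 501–555.

[2] D. Bienstock, M. X. Goemans, D. Simchi-Levi and D. Williamson, A note on the prize collecting traveling salesman problem, *Mathematical Programming*, **59** (1993), 413–420.

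[3] H. L. Bodlaender and T. Hagerup, Parallel algorithms with optimal speedup for bounded treewidth, *SIAM Journal on Computing*, **27** (1998), 1725–1746.

[4] K. Dhamdhere, R. Ravi and M. Singh, On two-stage stochastic minimum spanning trees, in *Proceedings of IPCO*, (2005), 321–334.

[5] I. Dinur and D. Steurer, Analytical approach to parallel repetition, in *Proceedings of STOC*, (2014), 624–633.

[6] V. Dujmović, D. Eppstein, G. Joret, P. Morin and D. R. Wood, Minor-closed graph classes with bounded layered pathwidth, *SIAM Journal on Discrete Mathematics*, **34** (2020), 1693–1709.

[7] U. Feige, A threshold of ln n for approximating set cover, *Journal of the ACM*, **45** (1998), 634–652.

[8] N. Garg, G. Konjevod and R. Ravi, A polylogarithmic approximation algorithm for the group Steiner tree problem, *Journal of Algorithms*, **37** (2000), 66–84.

[9] M. X. Goemans and D. P. Williamson, A general approximation technique for constrained forest problems, *SIAM Journal on Computing*, **24** (1995), 296–317.

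[10] M. Goerigk, A. Kasperski and P. Zieliński, Two-stage combinatorial optimization problems under risk, arXiv:1812.07826.

[11] A. Gupta, M. Hajiaghayi and A. Kumar, Stochastic Steiner tree with non-uniform inflation, in *Proceedings of APPROX*, LNCS 4627, (2007), 134–148.

[12] A. Gupta, M. Pál, R. Ravi and A. Sinha, Sampling and cost-sharing: Approximation algorithms for stochastic optimization problems, *SIAM Journal on Computing*, **40** (2011), 1361–1401.

[13] A. Kasperski and P. Zieliński, On the approximability of minmax (regret) network optimization problems, arXiv:0804.0396.

[14] J. Kleinberg and É. Tardos, Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields, *Journal of the ACM*, **49** (2002), 616–639.

[15] D. Kurz, P. Mutzel and B. Zey, Parameterized algorithms for stochastic Steiner tree problems, in *Proceedings of MEMICS*, (2012).

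[16] S. Li, C. Xu and R. Zhang, Polylogarithmic approximations for robust s-t path, in *Proceedings of ICALP*, (2024).

[17] R. Ravi and A. Sinha, Hedging uncertainty: Approximation algorithms for stochastic optimization problems, *Mathematical Programming*, **108** (2006), 97–114.

[18] R. Raz, A parallel repetition theorem, *SIAM Journal on Computing*, **27** (1998), 763–803.

[19] N. Robertson and P. D. Seymour, Graph minors. V. Excluding a planar graph, *Journal of Combinatorial Theory, Series B*, **41** (1986), 92–114.

[20] J. Sun, H. Sheng, Y. Sun, D. Du and X. Zhang, Approximation algorithm with constant ratio for stochastic prize-collecting Steiner tree problem, *Journal of Industrial and Management Optimization*, doi:10.3934/jimo.2021116.
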